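\documentclass{article}
\usepackage{amsfonts}
\usepackage{amsmath}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Sharp Conditions for Consistent Least Squares Estimation of Pricing Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A non-negative pricing kernel is estimated by least squares from $n$ noisy put
prices. Each interval of strikes contains at least of order $m_n$ quotes, and
strikes may depend on past prices. We find the necessary and sufficient
condition on $m_n$ for strong consistency. If the errors have $p$ moments, it is
$\liminf m_n/n^{(3-p)/(2p)}>0$ for $1\le p<3$, and $m_n/\log n\to\infty$ for
$p\ge3$. Under finite variance, the classical requirement $m_n=n$ is thus
replaced by $m_n=n^{1/4}$. For deterministic strikes and independent errors of
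bounded variance, consistency in probability holds if and only if the strikes
are dense.

\medskip
MSC (2020) 62G08, 62G20, 91G20
\end{abstract}

\section{Introduction}

In a market without arbitrage, a put with strike $K$ has the price
\begin{equation}
S(K)=\int (K-x)_+\,dP(x),
\end{equation}
where the cumulative pricing kernel $P$ is bounded and non-decreasing. To recover
$P$ from quotes one has to differentiate a function observed with noise. Kargin
\cite{kargin} pointed out that monotonicity of $P$ can take the place of
smoothing. His Theorem 2 says that constrained least squares is strongly
consistent if the errors are i.i.d.\ with finite variance and the strikes have a
positive density.

The last assumption is demanding. It gives every interval of strikes a fixed
share of the sample, whereas quotes cluster near the money and move in response
to earlier prices. Since least squares weights all quotes equally, it may
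sacrifice a thinly quoted region in order to fit noise in a crowded one.

How many quotes does a thin region need? Suppose that every interval contains at
least a constant times $m_n$ of the first $n$ strikes, and that the errors have
$p$ moments. Our main result, Theorem \ref{main}, is that strong consistency is
guaranteed if and only if
\begin{equation}\label{threshold}
\begin{cases}
\displaystyle\liminf_{n\to\infty} m_n/n^{(3-p)/(2p)}>0, & 1\le p<3,\\[6pt]
m_n/\log n\to\infty, & p\ge3.
\end{cases}
\end{equation}
The condition is sufficient even for strikes that depend on past prices and for
martingale difference errors. It is necessary even for deterministic strikes and
i.i.d.\ errors. With finite variance the threshold is $n^{1/4}$. With three
moments it is logarithmic, and Gaussian errors do no better.

The exponent has an informal explanation. Let almost all quotes be spread over the
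left half of the range, and bend the fitted price curve upward at a distance $h$
before the end of that half. The bend adds about $nh^3$ to the sum of squares in
the crowded half and about $m_n$ in the thin half. An error of size $n^{1/p}$ in
the last strip repays about $hn^{1/p}$. Some bend is profitable when $m_n$ is of
smaller order than $n^{(3-p)/(2p)}$.

The proof that nothing worse can happen has two parts. First, an error of the
estimator at any point forces the noise to correlate with a portfolio of only five
options, whatever the positions of the strikes. Second, we bound this correlation,
without loss of logarithms, for heavy-tailed errors and arbitrary predictable
strikes. The argument also gives rates of convergence, an exact condition for
convergence in probability, and explicit penalties for Kargin's relaxed entropy
method.

The closest earlier work is on convex regression. Kargin relies on Hanson and
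Pledger \cite{hp}, who need a positive share of observations in each interval; see
Seijo and Sen \cite{ss} for several dimensions and A\"{\i}t-Sahalia and Duarte
\cite{asd} for options. Local rates \cite{gjw,gs} and uniform rates \cite{dfj} are
known for light-tailed errors and designs with $m_n$ of order $n$. The convex
regression papers generally impose no bound on the slope, whereas we use the bound
supplied by the bond price. Bellec \cite{bellec} allows any fixed design. His
bounds concern the total squared error at the design points, which can grow as a
power of $n$. For monotone regression, designs that are merely dense were studied
by Hanson, Pledger and Wright \cite{hpw}. The second line of (\ref{threshold}) is a
nonparametric counterpart of the condition $\log\lambda_{\max}=o(\lambda_{\min})$
of Lai and Wei \cite{lw} for linear regression.

The idea of testing the fit against a function with few linear pieces is due to
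D\"umbgen, Freitag and Jongbloed \cite{dfj}; see also D\"umbgen and Rufibach
\cite{dr}. Perturbations lying between the fit and the truth were used for
Lipschitz regression by Schmidt-Hieber and Zamolodtchikov \cite{shz}, and the
method was developed further by Peng \cite{peng}, in both cases with i.i.d.\
designs. Lemma \ref{test} adapts these ideas. The bounds on the noise in Theorem
\ref{noise} and the designs that match them are, to our knowledge, new.

Section 2 sets up the model, and Section 3 gives deterministic error bounds.
Sections 4 and 5 prove the two directions of the main theorem. Section 6 treats
convergence in probability and Section 7 the entropy penalty. Section 8 sums up.

\section{What is estimated, and from what data?}

We choose units so that the strikes lie in $[0,1]$ and the bond costs $1$. Let
$\mathcal P$ be the set of distribution functions of probability measures on
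$[0,1]$, regarded as functions on $\mathbb R$. The pricing operator is
\[
AP(x)=\int(x-y)_+\,dP(y)=\int_{-\infty}^xP(y)\,dy,\qquad x\in\mathbb R.
\]
Mass at the point $1$ does not affect any put with strike in $[0,1]$. The model
therefore includes the uniformly bounded class of \cite{kargin}, in which only an
upper bound on the total mass is known: unused mass is placed at $1$.

Let $P\in\mathcal P$ be the true kernel and $S=AP$. We observe
\[
Y_i=S(K_i)+\eps_i,\qquad i=1,2,\dots
\]
There is a filtration $(\mathcal F_i)$ such that $K_i$ is
$\mathcal F_{i-1}$-measurable, $\eps_i$ is $\mathcal F_i$-measurable, and
$\E[\eps_i\mid\mathcal F_{i-1}]=0$. We say that the errors \emph{have $p$ moments}
if $|\eps_i|\le V_i$, where $V_i$ is $\mathcal F_i$-measurable, independent of
$\mathcal F_{i-1}$, and distributed as a variable $V$ with $\E V^p<\infty$. This
covers centered i.i.d.\ errors with a finite $p$th moment, and also such errors
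multiplied by a bounded predictable volatility.

A \emph{least squares estimate} $\widehat P_n$ is any minimizer of
$\sum_{i\le n}(Y_i-AQ(K_i))^2$ over $Q\in\mathcal P$. Minimizers exist by weak
compactness. We put $\widehat S_n=A\widehat P_n$ and use the unnormalized notation
\[
\|f\|_n^2=\sum_{i\le n}f(K_i)^2,\qquad
\langle\eps,f\rangle_n=\sum_{i\le n}\eps_if(K_i).
\]

Let $N_n(I)$ be the number of $i\le n$ with $K_i\in I$, and let
$\underline N_n(h)$ be its minimum over closed intervals $I\subset[0,1]$ of length
$h$. Throughout, $(m_n)$ is a non-decreasing sequence of positive integers with
$m_n\le n$ and $m_n\to\infty$. The strikes \emph{have coverage} $(m_n)$ if, almost
surely,
\[
\liminf_{n\to\infty}N_n(I)/m_n>0
\]
for every interval $I\subset[0,1]$ of positive length. Strikes with a positive
density have coverage $m_n=n$.

Prices determine the kernel in the following elementary way.

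\begin{lemma}\label{inverse}
If $P,Q\in\mathcal P$ and $\delta=\|AQ-AP\|_\infty$, then for all $x$ and all $h>0$,
\[
P(x-h)-2\delta/h\le Q(x)\le P(x+h)+2\delta/h.
\]
\end{lemma}

\textbf{Proof:} By monotonicity,
$hQ(x)\le AQ(x+h)-AQ(x)\le hP(x+h)+2\delta$. The interval $[x-h,x]$ gives the
other inequality. QED.

We call least squares \emph{strongly consistent} if, with probability one, every
sequence of minimizers satisfies $\|\widehat S_n-S\|_\infty\to0$. By Lemma
\ref{inverse}, $\widehat P_n$ then converges to $P$ uniformly on every compact set
of continuity points of $P$. If $P$ is continuous on $\mathbb R$, then
$\|\widehat P_n-P\|_\infty\to0$.\footnote{Some qualification at the endpoints is
needed in \cite{kargin} as well. The functions $x^k$ on $[0,1]$ have uniform norm
one while their integrals tend to zero. So $A$ has no continuous inverse on the
cone of all continuous non-decreasing functions.}

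\section{Five options control the error.}

Let $\mathcal G$ be the set of $1$-Lipschitz functions of the form
\[
g(x)=\sum_{k=1}^5c_k(x-y_k)_+,\qquad |c_k|\le2,\quad y_k\in[0,1].
\]
They vanish at $0$ and are bounded by $1$ on $[0,1]$. If $g\in\mathcal G$ and
$|s|\le1$, then $sg\in\mathcal G$. Define
\begin{equation}
\rho_n=\sup_{g\in\mathcal G}\bigl\{2\langle\eps,g\rangle_n-\|g\|_n^2\bigr\}.
\end{equation}
This is the largest reduction in the sum of squares that a member of $\mathcal G$
can achieve on pure noise, an offset complexity in the sense of \cite{lrs}. Let
$\omega(h)=\sup_x\{P(x+h)-P(x)\}$.

\begin{theorem}\label{bound}
For any strikes and errors, any least squares estimate, and all $x\in[0,1]$ and
$h\in(0,1]$,
\begin{align}
|\widehat S_n(x)-S(x)|&\le4h+4\sqrt{\rho_n/N_n([x-h,x+h])},\label{price}\\
\|\widehat P_n-P\|_\infty&\le32\,\omega(h)+h^{-1}\sqrt{\rho_n/\underline N_n(h)}.
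\label{kernel}
\end{align}
A bound is read as infinite if the count in it is zero.
\end{theorem}

We need some notation for the proof. Put $u=\widehat S_n-S$ and
$L=\|\widehat P_n-P\|_\infty\le1$, and let $T$ be the support of $d\widehat P_n$.
The function $u$ is $L$-Lipschitz, zero on $(-\infty,0]$ and constant on
$[1,\infty)$. In particular $|u|\le L$. It is concave on every interval whose
interior does not meet $T$. Let
\[
H(y)=\sum_{i\le n}(\eps_i-u(K_i))(K_i-y)_+.
\]
Differentiating the sum of squares along the segment from $\widehat P_n$ to the
point mass at $y\in[0,1]$ gives $H(y)\le\int H\,d\widehat P_n$. Since $H$ is
continuous, we get the usual optimality condition (compare \cite{gjw}):
\begin{equation}\label{kkt}
H(y)=H^*:=\max_{[0,1]}H\qquad\text{for all }y\in T.
\end{equation}

\begin{lemma}\label{test}
Let $x_0\in[0,1]$ and $\delta=|u(x_0)|>0$. There is $g\in\mathcal G$ with the
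following properties.
\begin{enumerate}
\item[(i)] $g$ is $L$-Lipschitz and $\delta/2\le|g(x_0)|\le\delta$.
\item[(ii)] $\|g\|_n^2\le\langle\eps,g\rangle_n$, and hence $\|g\|_n^2\le\rho_n$.
\item[(iii)] There are an interval $J\subset[0,1]$ containing $x_0$ and a non-empty
set $Z\subset[0,1]$ of at most four points such that $g=0$ on $[0,1]\setminus J$
and $|g(x)|\ge(\delta/2)\operatorname{dist}(x,Z)$ on $J$.
\end{enumerate}
\end{lemma}

\textbf{Proof:} We first construct on $\mathbb R$ an $L$-Lipschitz piecewise linear
function $g$ that lies between $0$ and $u$ at every point, has at most five kinks,
and has all its convex kinks in $T$.

One step will be used repeatedly. Suppose that $g$ has been defined from $x_0$ up
to a point $t\in T$, and that $g(t)\le0$. To \emph{return to zero} from $t$ means
to put $g(x)=\min\{0,g(t)+L|x-t|\}$ beyond $t$. Wherever this is negative,
$u(x)\le u(t)+L|x-t|\le g(x)$, so $g$ stays between $0$ and $u$. Apart from a kink
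at $t$, the step adds at most one kink, which is concave.

\emph{The case $u(x_0)=-\delta$.} Let $t_-\le x_0\le t_+$ be the nearest points of
$T$ on the two sides, taken to be infinite if there are none. By concavity, there
is an affine function $\ell$ with slope in $[-L,L]$ such that $\ell(x_0)=-\delta$
and $u\le\ell$ between $t_-$ and $t_+$. Put $g=\min\{0,\ell\}$ between these points,
and return to zero from each of them that is finite.

\emph{The case $u(x_0)=\delta$.} Put $g(x_0)=\delta/2$. We describe $g$ to the right
of $x_0$; the construction to the left is its mirror image. Let
$x_1=x_0+\delta/(2L)$, so that $u\ge\delta/2$ on $[x_0,x_1]$. If $T$ does not meet
$[x_1,\infty)$, then $u$ is concave and bounded on this half-line, hence
non-decreasing there. In that case put $g=\delta/2$ on $[x_0,\infty)$.

Otherwise let $t$ be the first point of $T$ in $[x_1,\infty)$. Let $z$ be the first
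zero of $u$ in $[x_1,t]$, or $z=t$ if there is none. On $[x_0,t]$ let $g$ be the
line through $(x_0,\delta/2)$ and $(z,0)$. Its slope is in $[-L,0)$. Clearly
$0\le g\le u$ on $[x_0,x_1]$. The function $u-g$ is concave on $[x_1,t]$ and
non-negative at $x_1$ and at $z$, so $0\le g\le u$ on $[x_1,z]$. If $z<t$, then
$z>x_1$ and $u-g$ vanishes at $z$, so concavity gives $u\le g\le0$ on $[z,t]$. Now
return to zero from $t$. The two sides meet at $x_0$ concavely, and each side adds
at most two kinks.

In both cases, finally replace $g(x)$ by $g(\min\{x,1\})$. If this changes $g$, it
removes a kink in $(1,\infty)$, because $g$ is bounded. So there are still at most
five kinks. If $1\notin T$, the original $g$ is concave and bounded on a
neighborhood of $[1,\infty)$, hence non-decreasing there, and no convex kink is
created at $1$. Also $g=0$ on $(-\infty,0]$, because $u=0$ there.

Thus $g=\sum_kc_k(\cdot-y_k)_+\in\mathcal G$, where $\sum_kc_k=0$ and $y_k\in T$
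whenever $c_k>0$. Property (i) holds by construction. By (\ref{kkt}),
\[
\sum_{i\le n}(\eps_i-u(K_i))g(K_i)=\sum_kc_k(H(y_k)-H^*)\ge0.
\]
Since $ug\ge g^2$, property (ii) follows.

The non-zero linear pieces of $g$ in $[0,1]$ fill an interval $J\ni x_0$, and there
are at most four of them. Each comes from an affine function $\ell$ with
$|\ell'|=L\ge\delta$ or with $|\ell(x_0)|\ge\delta/2$. If $z$ minimizes $|\ell|$ on
$[0,1]$, then $|\ell(x)|=|\ell(z)|+|\ell'||x-z|$ on $[0,1]$. Hence
$|\ell(z)|+|\ell'|\ge\delta/2$, and so $|\ell(x)|\ge(\delta/2)|x-z|$ on $[0,1]$.
Taking one such $z$ for each piece gives (iii). QED.

\textbf{Proof of Theorem \ref{bound}:} Suppose that $\delta=|u(x)|>4h$. The function
given by Lemma \ref{test} at $x$ has $|g|\ge\delta/4$ on $[x-h,x+h]$. Hence
$\delta^2N_n([x-h,x+h])\le16\rho_n$, which proves (\ref{price}).

Next suppose that $L>32\omega(h)$. Lemma \ref{inverse} and the inequality
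$\omega(16h)\le16\omega(h)$ give $L\le L/2+\|u\|_\infty/(8h)$, that is,
$\|u\|_\infty\ge4Lh$. Apply Lemma \ref{test} at a point $x_0$ where $|u|$ is
largest. Then $|g(x_0)|\ge2Lh$. Since $g(0)=0$, we have $x_0\ge2h$. Moreover,
$|g|\ge Lh$ on $[x_0-h,x_0]$. Hence $L^2h^2\underline N_n(h)\le\rho_n$, which proves
(\ref{kernel}). QED.

\section{Least squares is consistent above the threshold.}

\begin{theorem}\label{main}
Let $p\ge1$. The following statements are equivalent.
\begin{enumerate}
\item[(a)] Least squares is strongly consistent for every $P\in\mathcal P$, all
errors with $p$ moments, and all strikes with coverage $(m_n)$.
\item[(b)] The sequence $(m_n)$ satisfies (\ref{threshold}).
\end{enumerate}
Moreover, if (b) fails, then for every continuous $P\in\mathcal P$ there is a
counterexample to (a) with deterministic strikes and i.i.d.\ errors. For $p\ge3$
these errors may have any prescribed non-degenerate centered law with a finite
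$p$th moment.
\end{theorem}

Necessity is proved in the next section. Sufficiency rests on the following bound,
which makes no assumption about coverage.

\begin{theorem}\label{noise}
Let the errors have $p$ moments. If $1\le p<3$, then $\rho_n=o(n^\gamma)$ almost
surely, where $\gamma=(3-p)/(2p)$. If $p\ge3$, then
$\limsup\rho_n/\log n\le C\,\E V^2$ almost surely, with an absolute constant $C$.
\end{theorem}

\textbf{Proof that (b) implies (a):} By (b) and Theorem \ref{noise},
$\rho_n=o(m_n)$. For fixed $h$, every interval of length $h$ contains a cell of a
fixed finite partition of $[0,1]$, so $\liminf\underline N_n(h)/m_n>0$. Then
(\ref{price}) gives $\limsup\|\widehat S_n-S\|_\infty\le4h$. Let $h\to0$. QED.

Since (\ref{price}) is local, the same proof gives convergence of prices on any
subinterval on which the coverage condition holds, whatever happens elsewhere.

The proof of Theorem \ref{noise} uses three lemmas. The first is a standard
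exponential bound for truncated terms. The other two deal with the terms that
truncation leaves out. Write $\phi_a(y)=\max\{-a,\min\{y,a\}\}$.

\begin{lemma}\label{exp}
Let $1<q\le2$, $\E V^q<\infty$ and $a,\lambda>0$. Put
$b=a^{1-q}(1+\lambda ae^{\lambda a})\E V^q$. With probability at least $1-Cn^{-2}$,
where $C$ is absolute, all $N\le n$ and $g\in\mathcal G$ satisfy
\[
\sum_{i\le N}\phi_a(\eps_ig(K_i))\le b\Bigl(\sum_{i\le N}|g(K_i)|^q+\frac2n\Bigr)
+\frac{22\log n}{\lambda}+\frac1{n^2}\sum_{i\le n}V_i.
\]
\end{lemma}

\textbf{Proof:} We have $|y-\phi_a(y)|\le a^{1-q}|y|^q$,
$\phi_a(y)^2\le a^{2-q}|y|^q$ and $e^y\le1+y+y^2e^{|y|}$. Since $\eps_i$ is
conditionally centered, for fixed $f\in\mathcal G$ it follows that
\[
\E\bigl[\exp\{\lambda\phi_a(\eps_if(K_i))\}\mid\mathcal F_{i-1}\bigr]
\le\exp\{\lambda b|f(K_i)|^q\}.
\]
By the maximal inequality for non-negative supermartingales, the probability that
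$\sum_{i\le N}\{\phi_a(\eps_if(K_i))-b|f(K_i)|^q\}$ ever exceeds
$22\lambda^{-1}\log n$ is at most $n^{-22}$. The class $\mathcal G$ has ten bounded
parameters, so it contains an $n^{-2}$-net for the uniform norm on $[0,1]$ with at
most $Cn^{20}$ elements. Take a union bound over this net. Then pass to all $g$,
using that $\phi_a$ is $1$-Lipschitz and $|y|^q$ is $2$-Lipschitz on $[-1,1]$. QED.

\begin{lemma}\label{excess}
Let $0<\E V^3<\infty$ and $a=176\,\E V^2$. There is an almost surely finite random
variable $W$ such that for all $n$ and all $g\in\mathcal G$,
\[
\sum_{i\le n}(|\eps_ig(K_i)|-a)_+\le\tfrac14\|g\|_n^2+W.
\]
\end{lemma}

\textbf{Proof:} For each $w\in\{1,\frac12,\frac14,\dots\}$, partition $[0,1]$ into
$4/w$ cells of length $w/4$. Given $g$, call a pair $(w,I)$, consisting of a level
and one of its cells, \emph{active} if $w/2<|g(x)|\le w$ for some $x\in I$. In that
case $|g|>w/4$ throughout $I$. Therefore, for any $x$, the sum of $w^2$ over the
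active pairs whose cell contains $x$ is at most
$\frac43\cdot16g(x)^2\le22g(x)^2$. It follows that
\[
\sum_{i\le n}(|\eps_ig(K_i)|-a)_+-\tfrac14\|g\|_n^2
\le\sum_{(w,I)\text{ active}}\ \sum_{i\le n:\,K_i\in I}
\Bigl\{(wV_i-a)_+-\frac{w^2}{88}\Bigr\}.
\]
Let $M_{w,I}\ge0$ be the supremum of the inner sum over $n\ge0$, and let $W$ be the
sum of $M_{w,I}$ over all pairs, active or not. It remains to show that $W$ is
finite.

The visits to $I$ are predictable. So the variables $V_i$ taken at these visits are
independent copies of $V$, if we append further copies when the visits are finitely
many. The inner sum thus follows a random walk. Since
$\E(wV-a)_+\le w^2\E V^2/a$, its step has mean at most $-w^2/176$. The variance of
the step is at most $w^2\E[V^2;V>a/w]$. Kingman's inequality \cite{kingman} states
that a random walk started at zero, whose steps have mean $-\mu<0$ and variance $v$,
has expected supremum at most $v/(2\mu)$. Hence
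\[
\E W\le\sum_w\frac4w\cdot88\,\E[V^2;V>a/w]\le\frac{704}{a}\,\E V^3<\infty.
\]
QED.

The next proof counts the strikes at which a function can be large although it is
small at the earlier strikes. Counts of this kind underlie the eluder dimension of
Russo and Van Roy \cite{rvr}.

\begin{lemma}\label{single}
Let $1<p<3$ and $\E V^p<\infty$. Almost surely,
\[
\sup\bigl\{|\eps_ig(K_i)|:\ i\le n,\ g\in\mathcal G,\ \|g\|_n^2\le n^\gamma\bigr\}
=o(n^\gamma).
\]
\end{lemma}

\textbf{Proof:} Call an index $i$ \emph{$t$-exposed} if
$t|g(K_i)|>\|g\|_i^2+i^\gamma$ for some $g\in\mathcal G$. We claim that any infinite
sequence of strikes has at most $13t^p$ such indices.

There are none if $t\le1$. Let $t>1$ and put $s=t^{p\gamma}=t^{(3-p)/2}\le t$.
Suppose that $i>t^p$ is exposed by $g$, and let $w=|g(K_i)|$. Then $w>s/t$, so
$|g|\ge w/2$ within distance $s/(2t)$ of $K_i$. The number of $j\le i$ with $K_j$
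within this distance is therefore at most $4\|g\|_i^2/w^2<4t/w<4t^2/s$. Cover
$[0,1]$ by at most $3t/s$ intervals of length $s/(2t)$. Each contains the strikes of
at most $4t^2/s$ exposed indices $i>t^p$. In total there are at most
$12t^3/s^2=12t^p$ of these, and the claim follows.

Whether $i$ is $t$-exposed depends only on $t$ and $K_1,\dots,K_i$, and $V_i$ is
independent of these strikes. So for any $c>0$, Fubini's theorem gives
\[
\sum_i\Pr\{i\text{ is }(V_i/c)\text{-exposed}\}\le13\,\E(V/c)^p<\infty.
\]
By the Borel--Cantelli lemma, all but finitely many $i$ satisfy
$V_i|g(K_i)|\le c(\|g\|_i^2+i^\gamma)$ for every $g\in\mathcal G$. The supremum in
the lemma is thus at most $2cn^\gamma+O(1)$. Let $c\to0$ along a sequence. QED.

\textbf{Proof of Theorem \ref{noise}:} We may assume that $V$ is not almost surely
zero. By the strong law, $\sum_{i\le n}V_i=O(n)$ almost surely.

\emph{Let $p\ge3$.} Use Lemma \ref{exp} with $q=2$, $a=176\,\E V^2$ and
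$\lambda=1/a$, so that $b\le1/4$. Add the bound of Lemma \ref{excess}. By the
Borel--Cantelli lemma, almost surely, for all large $n$ and all $g\in\mathcal G$,
\[
\langle\eps,g\rangle_n\le\tfrac12\|g\|_n^2+22a\log n+W+1.
\]
Hence $\limsup\rho_n/\log n\le44a$.

\emph{Let $1<p<3$.} Put $q=\min\{p,2\}$ and define $\theta$ by
$2\theta=q(1+\gamma)/2-1$. This equals $(p-1)/4$ if $p\le2$ and $\gamma$ if $p\ge2$,
so $\theta>0$. Fix $\eta\in(0,1)$ and take
\[
R=\eta n^\gamma,\qquad a=\theta R/88,\qquad\lambda=88R^{-1}\log n.
\]
Then $e^{\lambda a}=n^\theta$. Consider $g\in\mathcal G$ with $\|g\|_n^2\le R$. By
Lemma \ref{single}, for large $n$ the truncation $\phi_a$ changes none of the terms
$\eps_ig(K_i)$, $i\le n$. By H\"older's inequality,
$\sum_{i\le n}|g(K_i)|^q\le n^{1-q/2}R^{q/2}$. So Lemma \ref{exp} gives, almost
surely for large $n$ and uniformly in such $g$,
\[
\langle\eps,g\rangle_n\le\frac R4+O\bigl(R^{1-q/2}n^{1-q/2+\theta}\log n\bigr)+1
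=\frac R4+O(Rn^{-\theta}\log n)+1\le\frac R2.
\]
If $\|g\|_n^2>R$, we apply this to $\sqrt R\,g/\|g\|_n$ and get
$2\langle\eps,g\rangle_n\le\sqrt R\|g\|_n\le\|g\|_n^2$. Hence
$\rho_n\le\eta n^\gamma$ for large $n$, and $\eta$ is arbitrary.

\emph{Let $p=1$.} The bounded martingale differences
$\phi_a(\eps_i)-\E[\phi_a(\eps_i)\mid\mathcal F_{i-1}]$ differ from $\eps_i$ by at
most $(V_i-a)_++\E(V-a)_+$. Apply the strong laws for bounded martingale differences
and for i.i.d.\ variables, and let $a\to\infty$. This shows that
$\langle\eps,g\rangle_n=o(n)$ almost surely for each $g\in\mathcal G$. The
convergence is uniform in $g$, because $\mathcal G$ is totally bounded in the
uniform norm on $[0,1]$ and $\sum_{i\le n}V_i=O(n)$. So $\rho_n=o(n)$. QED.

Theorems \ref{bound} and \ref{noise} also yield rates.

\begin{corollary}
Suppose that the errors have three moments, $m_n/\log n\to\infty$, and
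$\omega(h)=O(h^\beta)$ for some $\beta\in(0,1]$. Put
$h_n=(\log n/m_n)^{1/(2\beta+3)}$. If $\liminf\underline N_n(h_n)/(h_nm_n)>0$ almost
surely, then almost surely
\[
\|\widehat P_n-P\|_\infty=O\bigl((\log n/m_n)^{\beta/(2\beta+3)}\bigr).
\]
\end{corollary}

\textbf{Proof:} Take $h=h_n$ in (\ref{kernel}). QED.

For $m_n=n$ this is the rate found in \cite{dfj} for the derivative of a concave
regression function with sub-Gaussian errors.

\section{The threshold cannot be lowered.}

Fix a continuous $P\in\mathcal P$ and a point $x^*\in(0,1)$ with $P(x^*)=1/2$. A
\emph{sweep} with parameters $(\mu,s,h)$ begins after $\mu$ arbitrary strikes. It
consists of a batch of $s$ quotes at strike $h$, then $s$ quotes at $2h$, and so on
up to $\lfloor x^*/h\rfloor h$. The next lemma shows that one unlucky batch at the
advancing edge of a sweep spoils the estimate.

\begin{lemma}\label{sweep}
Consider the batch at a strike $x=jh$. Let $\Sigma$ be the sum of its errors, and let
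$N=\mu+js$ be the time at which it ends. Suppose that $D\ge1$, $sh^2\le D\mu$, and
\begin{gather}
h\Sigma\ge\mu+\sum_{i\le\mu}(|\eps_i|+1),\label{large}\\
2\langle\eps,g\rangle_N-\|g\|_N^2\le D\mu\bigl(1+|g(x)|/h\bigr)
\quad\text{for all }g\in\mathcal G.\label{small}
\end{gather}
Then every least squares estimate has $\|\widehat P_N-P\|_\infty\ge1/(128D^3)$.
\end{lemma}

\textbf{Proof:} We use the notation of Section 3 at time $N$ and may assume that
$L<1/2$. Then $\widehat P_N(x)<1$, so $T$ contains a point $y>x$. The function
$f=(\cdot-x+h)_+-(\cdot-y)_+$ takes values in $[0,1]$, equals $h$ at $x$, and
vanishes at the earlier batches. By (\ref{kkt}) and the bound $|u|\le1$,
\[
0\ge H(x-h)-H(y)=\sum_{i\le N}(\eps_i-u(K_i))f(K_i)
\ge h\Sigma-shu(x)-\sum_{i\le\mu}(|\eps_i|+1).
\]
So (\ref{large}) shows that $d=u(x)/h$ satisfies $sh^2d\ge\mu$. In particular,
$d\ge1/D$.

Take $g$ from Lemma \ref{test} at $x$. Then $|g|\ge dh/4$ on $[x-dh/(4L),x]$. This
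interval lies in $(0,x]$, since $dh=u(x)\le Lx$, and so it contains at least $d/(4L)$
batches. By (\ref{small}) and properties (i) and (ii),
\[
\frac{\mu d^2}{64L}\le\frac{sh^2d^3}{64L}\le\|g\|_N^2\le D\mu(1+d).
\]
Hence $L\ge d^2/(64D(1+d))\ge1/(128D^3)$. QED.

\textbf{Proof of the rest of Theorem \ref{main}:} Suppose that (\ref{threshold})
fails. We will choose a rapidly increasing sequence $(n_k)$ and sweeps
$(\mu_k,s_k,h_k)$ such that $\mu_k\ge\max\{m_{n_k},n_{k-1}\}$ and the $k$th sweep
ends by time $n_k/2$. The indices outside the sweeps receive the successive terms of
a fixed sequence that is equidistributed in $[0,1]$.

Such a design has coverage $(m_n)$. Indeed, the number of indices up to $n$ outside
the sweeps is at least $n/2$ for $n_{k-1}\le n\le\mu_k$, and at least $\mu_k/2$ for
$\mu_k\le n\le n_k$. In both cases it is at least $m_n/2$.

It is enough to show that, for a fixed $D$ and with probability bounded away from
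zero, some batch of the $k$th sweep satisfies the conditions of Lemma \ref{sweep}.
Then with positive probability this happens for infinitely many $k$, and
$\|\widehat P_n-P\|_\infty$ does not tend to zero. As $P$ is continuous, strong
consistency fails. Below we often drop the index $k$.

\emph{Let $p\ge3$.} Let the errors be i.i.d.\ with the prescribed law, and let
$\sigma^2>0$ be their variance. There is a subsequence along which
$m_n\le C_0\log n$. Along it, put
\[
\mu=\lceil C_0\log n\rceil,\quad h=n^{-1/4},\quad
\nu=\lfloor\tfrac1{10}\log n\rfloor,\quad r=\lceil\Lambda h^{-2}\rceil,\quad s=\nu r.
\]
Here the constant $\Lambda$ is so large that
$\nu\sigma\sqrt\Lambda/2\ge(\E|\eps_1|+3)\mu$ for large $n$. We have $sh^2=O(\mu)$,
and the sweep has length $O(n^{3/4}\log n)$. So a sufficiently sparse subsequence
$(n_k)$ meets the requirements above.

Split a batch into $\nu$ groups of $r$ errors. By the central limit theorem, for
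large $n$ each group has sum at least $\sigma\sqrt r/2$ with probability at least
$1/4$. Therefore
\[
\Pr\{h\Sigma\ge(\E|\eps_1|+3)\mu\}\ge4^{-\nu}\ge n^{-1/7}.
\]
There are $\lfloor x^*n^{1/4}\rfloor$ independent batches. Together with the law of
large numbers for the first $\mu$ errors, this shows that some batch satisfies
(\ref{large}) with probability tending to one. By Theorem \ref{noise}, for a
suitable constant $D$ we have $\max_{\mu\le N\le n}\rho_N\le D\mu$ with probability
tending to one. This gives (\ref{small}).

\emph{Let $1\le p<3$.} There is a subsequence along which $m_n=o(n^\gamma)$. Along
it, put
\[
\mu=\max\{m_n,\lceil n^{\gamma/2}\rceil\},\quad h=(\mu/n)^{1/3},\quad
s=\lfloor nh/4\rfloor,\quad t=4\mu/h.
\]
Then $\mu=o(n)$, $h\to0$ and $sh^2\le\mu$, and the sweep has length
$(x^*/4+o(1))n$. Moreover, $t=4(n\mu^2)^{1/3}$ tends to infinity and is
$o(n^{1/p})$. So we can take $(n_k)$ sparse enough to meet the requirements above
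and also
\[
1\le t_1<t_2<\cdots,\quad t_{k-1}\le\log n_k,\quad n_{k+1}\ge2^kn_k,\quad
\sum_kt_k^p/n_k\le1.
\]
Let the errors be i.i.d., taking each of the values $\pm t_k$ with probability
$1/(2n_k)$ and the value $0$ otherwise. Then $\E|\eps_1|\le\E|\eps_1|^p\le1$ and
$\Pr\{|\eps_1|\ge t_k\}\sim1/n_k$.

Consider the following event at stage $k$. Exactly one of the first $n$ errors has
modulus at least $t$; it equals $t$ and falls in the $k$th sweep; and the other
errors in its batch have a non-negative sum. By symmetry, the probability of this
event is at least
\[
\frac12\cdot\frac{x^*n}4\cdot\frac1{2n}\cdot e^{-1}+o(1)=\frac{x^*}{16e}+o(1).
\]
On this event the batch in question has $h\Sigma\ge4\mu$. This implies (\ref{large}),
except on an event whose probability tends to zero.

To check (\ref{small}), let $\eps_i'=\eps_i1\{|\eps_i|<t\}$. These errors are
centered and bounded by $\log n$. Apply Lemma \ref{exp} to them with $V=\log n$,
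$q=2$, $a=16\log^2n$ and $\lambda=1/a$. No term is truncated, and $b\le1/4$. So with
probability tending to one,
\[
2\langle\eps',g\rangle_N-\|g\|_N^2\le704\log^3n+1\le\mu
\quad\text{for all }N\le n\text{ and }g\in\mathcal G.
\]
The single large error, at the strike $x$, adds at most $2t|g(x)|=8\mu|g(x)|/h$.
Thus (\ref{small}) holds with $D=8$. QED.

\section{Dense strikes give convergence in probability.}

The failures just constructed occur at random times. If both the strikes and the
sample size are fixed in advance, no rate of coverage is needed.

\begin{theorem}\label{weak}
Let the strikes be deterministic, and let the errors be independent and centered,
with variances at most $\sigma^2$. If the strikes are dense in $[0,1]$, then
$\|\widehat S_n-S\|_\infty\to0$ in probability, for every $P\in\mathcal P$ and every
measurable choice of minimizers. If they are not dense, no estimator is consistent
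for all continuous $P\in\mathcal P$.
\end{theorem}

\textbf{Proof:} Let the strikes be dense. As $u$ is $1$-Lipschitz, it is enough to
show that $\Pr\{|u(x_0)|\ge2\eta\}\to0$ for fixed $x_0\in[0,1]$ and $\eta>0$. Let
$\mathcal H$ consist of those $g\in\mathcal G$ that have $|g(x_0)|\ge\eta$ and
satisfy property (iii) of Lemma \ref{test} with $\eta$ in place of $\delta/2$. If
$|u(x_0)|\ge2\eta$, then some $g\in\mathcal H$ has
$\|g\|_n^2\le\langle\eps,g\rangle_n$. Every $g\in\mathcal H$ has
\[
\|g\|_n^2\ge R_n:=\tfrac14\eta^2N_n([x_0-\eta/2,x_0+\eta/2])\to\infty.
\]

Let $\mathcal H_R=\{g\in\mathcal H:\|g\|_n^2\le R\}$ be non-empty, and let
$G=\sup_{g\in\mathcal H_R}|g|$. We claim that
\begin{equation}\label{envelope}
\|G\|_n\le(8+4/\eta)\sqrt R.
\end{equation}
For $z\in[0,1]$ put $\tau_z(x)=(G(z)-|x-z|)_+$. Each $g\in\mathcal H_R$ satisfies
$|g(x)|\ge(|g(z)|-|x-z|)_+$, so $\|\tau_z\|_n\le\sqrt R$. Since $G$ is $1$-Lipschitz,
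$G(x)\le\tau_z(x)+2|x-z|$. Thus, if $g\in\mathcal H_R$ comes with the interval $J$
and the set $Z$, then
\[
G\le\sum_{z\in Z}\tau_z+2|g|/\eta\quad\text{on }J,
\]
and $\|G1_J\|_n\le(4+2/\eta)\sqrt R$. Among the first $n$ strikes, the smallest and
the largest at which $G>0$ each lie in such an interval. Both intervals contain
$x_0$, so together they cover all the strikes at which $G>0$. This proves
(\ref{envelope}).

The subgraph of a function in $\mathcal G$ is a union of at most six intersections
of at most three half-planes, so $\mathcal G$ is a VC-subgraph class. By
\cite[Theorem 2.6.7]{vw}, for any finite measure $\pi$ and any $\zeta\in(0,1)$, the
set $\mathcal H_R$ is covered by $(C/\zeta)^C$ balls of radius
$\zeta\|G\|_{L^2(\pi)}$ in $L^2(\pi)$. Symmetrize with random signs, condition on the
errors, and apply Dudley's entropy bound \cite[Corollary 2.2.8]{vw}, taking for
$\pi$ the measure with mass $\eps_i^2$ at $K_i$. This gives
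\[
\E\sup_{g\in\mathcal H_R}|\langle\eps,g\rangle_n|
\le C\,\E\Bigl(\sum_{i\le n}\eps_i^2G(K_i)^2\Bigr)^{1/2}\le C_\eta\sigma\sqrt R.
\]
By Markov's inequality, the probability that some $g\in\mathcal H$ has
$R/2\le\|g\|_n^2\le R$ and $\|g\|_n^2\le\langle\eps,g\rangle_n$ is at most
$2C_\eta\sigma/\sqrt R$. Summing over $R=2^kR_n$, $k\ge1$, gives
$\Pr\{|u(x_0)|\ge2\eta\}=O(R_n^{-1/2})\to0$.

If the strikes are not dense, take a smooth $\psi\ne0$ with $|\psi''|\le1$,
supported in an open subinterval of $(0,1)$ that contains no strike. The kernels $x$
and $x+\psi'(x)$ on $[0,1]$ give the same prices at all the strikes. QED.

\section{An entropy penalty preserves consistency.}

Given a prior kernel $P_0\in\mathcal P$, the relaxed entropy estimate
$\widetilde P_n$ of \cite{kargin} minimizes
\[
\frac1n\sum_{i\le n}(Y_i-AQ(K_i))^2+\lambda_n\int\log\frac{dQ}{dP_0}\,dQ
\]
over $Q\in\mathcal P$. Theorem 4 of that paper asserts consistency for some
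unspecified sequence $(\lambda_n)$. Our main theorem gives an explicit range, under
the same coverage as for least squares.

\begin{theorem}
Let the errors have $p$ moments, and let the strikes have coverage $(m_n)$
satisfying (\ref{threshold}). Suppose that $P_0$ has a density bounded below by
$c>0$ on $[0,1]$. If $\lambda_n>0$ and $\lambda_nn\log n/m_n\to0$ almost surely,
then $\|A\widetilde P_n-S\|_\infty\to0$ almost surely, for every $P\in\mathcal P$.
The weights $\lambda_n$ may depend on the data.
\end{theorem}

\textbf{Proof:} Let $F_n(Q)$ be the unnormalized sum of squares. Partition $[0,1]$
into $n^2$ equal cells. Obtain $Q_n$ from $\widehat P_n$ by spreading the mass of
each cell over that cell in proportion to $dP_0$. Then
$\|AQ_n-\widehat S_n\|_\infty\le n^{-2}$ and $dQ_n/dP_0\le n^2/c$. Since
$\widehat P_n$ minimizes $F_n$ over a convex set and relative entropy is
non-negative,
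\begin{align*}
\|A\widetilde P_n-\widehat S_n\|_n^2&\le F_n(\widetilde P_n)-F_n(\widehat P_n)
\le F_n(Q_n)-F_n(\widehat P_n)+n\lambda_n\log(n^2/c)\\
&\le2n^{-2}\sum_{i\le n}(V_i+1)+n\lambda_n\log(n^2/c)=o(m_n).
\end{align*}
The function $A\widetilde P_n-\widehat S_n$ is $1$-Lipschitz. If its uniform norm
exceeds $2h$, the left side is at least $h^2\underline N_n(h)$. For fixed $h$,
coverage rules this out when $n$ is large. So
$\|A\widetilde P_n-\widehat S_n\|_\infty\to0$, and Theorem \ref{main} completes the
proof. QED.

\section{Conclusion}

Least squares recovers a non-negative pricing kernel from put prices even when most
intervals of strikes receive a vanishing share of the quotes. The coverage needed
for strong consistency is exactly $n^{(3-p)/(2p)}$ when the errors have $p<3$
moments, and anything of larger order than $\log n$ when they have three or more.
Dependence of the strikes on past prices does not raise these thresholds, and the
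same coverage suffices with a small entropy penalty. With deterministic strikes and
independent errors of bounded variance, convergence in probability needs only that
the strikes be dense.

The proofs use the bound on the total mass and the piecewise linear form of the put
payoff. We have not determined the thresholds without that bound or for general
payoffs.

\end{document}
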